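# Exact Bayes Posterior Sampling for Generalized Linear Mixed Models, Uniformly over the Closed Covariance Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of sampling the population parameters of a generalized linear mixed model whose random effects covariance may be singular or nearly so. With $n$ groups and a vanishing variance, mirror Langevin dynamics slows down by a factor of at least order $n$. Every reversible sampler that proposes variance changes without consulting the responses needs at least order $\sqrt n/\log n$ sweeps, whatever its parameterization. We introduce the *heat move*, an exact update that accepts steps of constant length in the information metric of the *linear* mixed model with the same design, with constants free of the sample size, the latent dimension, the design and the rank of the covariance. For binomial and Poisson models whose latent covariance has bounded spectrum, including sparse crossed designs, the resulting sampler mixes from a warm start in a bounded number of latent-variable refreshes, uniformly over the closed cone.

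## 1. Introduction

Bayesian inference for a generalized linear mixed model (GLMM) must deal with an intractable marginal likelihood and with covariance parameters confined to a cone. Baek and Berchuck (2026) ask for a sampler that respects the cone, scales to large data and reproduces the posterior. They propose a stochastic mirror Langevin algorithm followed by a variance correction. Their analysis assumes independent groups, relative strong convexity and an interior mode, and the correction targets a Gaussian approximation.

With a fixed interior parameter and many groups, the posterior stays far from the boundary. The constraint matters when a variance is near zero or a correlation is near $\pm1$, as often happens with random slopes. To our knowledge, no existing guarantee gives linear cost in that regime.

- Ascolani and Zanella (2024) and Ascolani, Roberts and Zanella (2024) prove that Gibbs and Metropolis-within-Gibbs samplers mix in $O(1)$ sweeps. They use i.i.d. groups and a Bernstein–von Mises theorem at a regular parameter.
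- For $n$ independent groups, pseudo-marginal methods cost order $n^2$ per iteration, or about $n^{3/2}$ in correlated form (Deligiannidis et al., 2018).
- High-accuracy stochastic gradient samplers pay for the variance of the gradient estimator (Chen et al., 2026). For the usual Fisher-identity estimator, this variance diverges at the boundary.
- The complexity theory of Papaspiliopoulos et al. (2020) for crossed designs holds the variances fixed.

The usual remedy for small variances is reparameterization: non-centering (Papaspiliopoulos et al., 2007), interweaving (Yu and Meng, 2011) or surrogate data (Murray and Adams, 2010).

We make three contributions. First, we show that no reparameterization chosen without looking at the responses removes the slowdown, and that the mirror geometry does not remove it either. Second, we construct an exact move whose acceptance probability is controlled by the linear mixed model alone, for any design and any rank. Third, we prove an $O(1)$ mixing bound that is uniform over the closed cone and uses neither independent groups nor asymptotic normality. For binomial responses on sparse nested or crossed designs, the total cost from a warm start is linear in the number of observations. This is the order of the single full scan that the correction of Baek and Berchuck already requires.

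Section 2 gives the lower bounds in a one-parameter example. Section 3 describes the model and the sampler, Section 4 states the guarantees, and Section 5 discusses limitations. The Appendix contains the algorithm and all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For a symmetric matrix $A$, $A_+$ is its positive part, $|A|=A_++(-A)_+$, and $A^\dagger$ is its pseudoinverse. Normal laws may be degenerate. The closed ball is $\mathbb B(\theta,r)$, and $\operatorname{osc}f=\sup f-\inf f$. A law is *$M$-warm* if its density with respect to the target is at most $M$. The Dirichlet form of a reversible kernel $P$ is $\mathcal E_P(f)=\frac12\mathbb E\{f(X_1)-f(X_0)\}^2$, computed at stationarity.

## 2. Motivation: Sampling a Variance Near Zero

Let $\gamma_1,\dots,\gamma_n$ be i.i.d. $\mathrm{Normal}(0,\sigma^2)$, with $\sigma^2$ uniform on $[0,1]$ a priori. Given $\gamma_i$, let $y_i$ be Poisson with log-mean $\gamma_i$, or binomial with log-odds $\gamma_i$ and a fixed number of at least two trials. The data are generated at $\sigma_*$.

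The posterior of $\sigma^2$ has width of order $n^{-1/2}$ for every $\sigma_*$, including zero. A centered update changes $\sigma^2$ by about $\sigma^2n^{-1/2}$, and a non-centered update by about $\sigma n^{-1/2}$. Both steps are too short when $\sigma$ is small. We show that the second scale cannot be beaten, up to logarithms, without using the responses.

Fix $J\ge1$ and a Markov kernel $Q_0$ on states $x=(\sigma^2,\gamma)$ that does not depend on $y$. Call a kernel $P$ *$(Q_0,J)$-blind* if it is reversible for the joint posterior and
$$P(x,A)\le J\,Q_0(x,A)$$
for every set $A$ of states whose variance differs from that of $x$. The inequality may fail on a set of $x$ of posterior probability at most $1/n$. Updates that leave $\sigma^2$ unchanged are unrestricted.

**Theorem 2.1.** *For every $\alpha>0$ there is $c>0$ such that the following holds for all $n\ge2$, $\sigma_*\in[0,1]$, $Q_0$ and $J$, with probability at least $1-\alpha$ over $y$. Put $v_n=\sigma_*^2+n^{-1/2}$, and start from the posterior conditioned on $\sigma^2$ lying below its median. The total variation distance to the posterior is at least $1/8$*

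*(a) for every $(Q_0,J)$-blind chain, after any $k\le c/\{v_n\log(nJ)\}$ steps;*

*(b) for the exact mirror Langevin diffusion with the logarithmic barrier on the precision, at any time $t\le c/(nv_n^2)$.*

The proof is in Appendix B.8.

**Remark.** The start is 2-warm. With $J=1$, part (a) covers the centered Gibbs update and Metropolis updates in every data-independent parameterization. These include surrogate data with fixed noise and random-scan interweaving of such updates. The exact non-centered Gibbs update is covered with $J=O(n^3)$, as checked in Appendix B.8. In part (b), the time scale $1/n$ obtained by Baek and Berchuck under their assumptions becomes at least of order one at $\sigma_*=0$.

## 3. The Heat Move and GLMMs

### 3.1 Generalized Linear Mixed Models

Stack all $N$ responses and all random effects:
$$\gamma\sim\mathrm{Normal}(0,\Gamma_\theta),\qquad \eta=\mu_\theta+Z\gamma,\qquad \ell(\eta)=p(y\mid\eta)=\prod_{j=1}^N e^{y_j\eta_j-b_j(\eta_j)+c_j(y_j)}.$$
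The parameter $\theta\in\Theta\subset\mathbb R^d$ has a proper prior $\pi_0$, and $\Gamma_\theta$ is positive semidefinite. Write $K_\theta=Z\Gamma_\theta Z^\top$. Independent groups correspond to $\mu_\theta=X\beta$, $\Gamma_\theta=I_n\otimes\Sigma$ and block-diagonal $Z$. Crossed effects and Gaussian process priors are also included.

Let $L(\theta)=\mathbb E_\theta\ell(\eta)$ be the marginal likelihood and $\bar L=\int L\,d\pi_0$. Let $\pi$ be the posterior of $\theta$ and $\bar\pi$ the joint posterior. Primed symbols refer to a proposed value $\theta'$.

### 3.2 The Heat Move

Increasing a covariance amounts to running the heat equation. Along a differentiable path of normal laws, Price's identity (Price, 1958) reads
$$\tfrac{d}{dt}\mathbb EF(\eta)=\dot\mu^\top\mathbb E\nabla F(\eta)+\tfrac12\operatorname{Tr}\{\dot K\,\mathbb E\nabla^2F(\eta)\}.\tag{1}$$
No inverse of $K$ appears, so $L$ is smooth up to the boundary. The same fact underlies score tests for heterogeneity (Chesher, 1984).

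Adding noise of variance $h$ to a random effect nevertheless changes $\log\ell$ by order $\sqrt h$, although $\log L$ changes only by order $h$. We cancel the order-$\sqrt h$ term by giving the noise a drift along the score.

Given $\theta$ and $\theta'$, put
$$\Delta=(\Gamma'-\Gamma)_+,\qquad \Delta'=(\Gamma-\Gamma')_+,\qquad T=\Gamma+\Delta=\Gamma'+\Delta'.$$
Let $g=Z^\top\nabla\log\ell(\eta)$. The *plain heat move* raises the covariance to $T$ and then lowers it to $\Gamma'$:
$$\delta\sim\mathrm{Normal}(\Delta g,\Delta),\quad s=\gamma+\delta,\quad \delta'\sim\mathrm{Normal}(\Delta'T^\dagger s,\ \Delta'-\Delta'T^\dagger\Delta'),\quad \gamma'=s-\delta'.\tag{2}$$
Set $\eta'=\mu_{\theta'}+Z\gamma'$ and $g'=Z^\top\nabla\log\ell(\eta')$. The pair $(\theta',\gamma')$ is accepted with probability $\min(1,W)$, where
$$W=\frac{\ell(\eta')\exp(g'^\top\delta'-\frac12g'^\top\Delta'g')}{\ell(\eta)\exp(g^\top\delta-\frac12g^\top\Delta g)}.\tag{3}$$
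If $\Gamma_\theta$ has diagonal blocks of bounded size, the cost is linear in the size of the sparse design.

### 3.3 Conditioning on Surrogate Data

Large groups determine their random effects precisely, so those effects should barely move. We handle this with the surrogate data of Murray and Adams (2010). Take $(\theta,\eta)$ as the state, draw $w\sim\mathrm{Normal}(\eta,I)$ and put $G_\theta=(I+K_\theta)^{-1}$. A priori, $w$ has the density $\varphi_\theta$ of the linear mixed model $\mathrm{Normal}(\mu_\theta,I+K_\theta)$, and
$$\eta\mid w\sim\mathrm{Normal}(\tilde\mu_\theta,I-G_\theta),\qquad\tilde\mu_\theta=w-G_\theta(w-\mu_\theta).$$

The *conditioned heat move* applies (2)–(3) with $(\mu_\theta,Z,\Gamma_\theta)$ replaced by $(\tilde\mu_\theta,I,I-G_\theta)$, and multiplies $W$ by $\varphi_{\theta'}(w)/\varphi_\theta(w)$. Its linear algebra splits over independent groups and costs $O(N^3)$ in general.

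### 3.4 The Sampler

To propose $\theta'$, draw $\vartheta\sim\mathrm{Normal}(\theta,h^2I)$ and then
$$\theta'\sim\pi_0(d\theta'\mid\vartheta)\propto e^{-\|\theta'-\vartheta\|^2/2h^2}\pi_0(d\theta').$$
This kernel $Q$ uses no data, stays in $\Theta$ and is reversible for $\pi_0$. Let $H$ denote either heat move with proposal $Q$.

Let $R$ be any $\bar\pi$-reversible update of the latent variables at fixed $\theta$, with spectral gap at least $\rho\in(0,1]$ for every $\theta$. Exact conditional sampling has $\rho=1$. A *sweep* is one step of $P=(2I+H+R)/4$.

**Theorem 3.1.** *For every dataset and every $h$, the kernel $H$ is reversible for $\bar\pi$. If the latent variables follow their conditional posterior given $\theta$, then $\mathbb E[W\mid y,\theta,\theta']=L(\theta')/L(\theta)$.*

The proof is in Appendix B.1.

**Remark.** Passing through an intermediate model and correcting by a path ratio goes back to Neal (2005) and Karagiannis and Andrieu (2013). Christensen et al. (2006) and Titsias and Papaspiliopoulos (2018) give other response-dependent joint updates. For probit and logit links, one can also condition on auxiliary variables that make the model Gaussian and integrate out the random effects (Chib and Carlin, 1999; Polson et al., 2013). Response-dependent methods like these fall outside Theorem 2.1. We know of no guarantees for them of the kind proved below.

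## 4. Application of the Heat Move to GLMM Inference

### 4.1 Acceptance Analysis

**Assumption 4.1 (Responses).** Each response is either binomial with logit link and at most $B$ trials, or Poisson with log link. For each Poisson response, $|\mu_{\theta,j}|\le B$ and $K_{\theta,jj}\le B$ on $\Theta$.

For the plain move, the length of a step is
$$D(\theta,\theta')=\|\mu'-\mu\|+\|Z\,|\Gamma'-\Gamma|\,Z^\top\|_{HS}.$$
For the conditioned move, it is defined by
$$D(\theta,\theta')^2=2\{\mathrm{KL}(\varphi_\theta,\varphi_{\theta'})+\mathrm{KL}(\varphi_{\theta'},\varphi_\theta)\}.$$
Let $a_y(\theta,\theta')=\mathbb E[\min(1,W)\mid y,\theta,\theta']$, with the latent variables drawn from their conditional posterior. Write $\mathbb P_\theta$ for the law of $y$ under $\theta$.

**Theorem 4.2.** *Under Assumption 4.1, both moves satisfy the following.*

*(a) For every $p\ge2$,*
$$\mathbb P_\theta\{a_y(\theta,\theta')<1/2\}\le\{C_pD(\theta,\theta')\}^p,$$
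*where $C_p$ depends only on $p$ and $B$. If all responses are binomial, $C_p\le C(B)p^2$.*

*(b) For all $r,\alpha>0$ there is $A=A(r,\alpha,B)$ such that $\mathbb P_\theta\{a_y(\theta,\theta')<1/A\}\le\alpha$ whenever $D(\theta,\theta')\le r$.*

The proof is in Appendix B.2.

**Remark.** For binomial responses nothing is assumed about $\mu_\theta$, $Z$ or $\Gamma_\theta$. Groups may have any sizes, factors may be crossed, and the two covariances may have different ranks. In the example of Section 2, $D$ is of order $\sqrt n\,|\sigma'^2-\sigma^2|$, so steps as wide as the posterior are accepted with constant probability.

### 4.2 Mixing for Arbitrary Designs

We measure the intrinsic difficulty of the marginal posterior by a weak Poincaré inequality: for all bounded smooth $f$,
$$\operatorname{Var}_\pi f\le\kappa\,\mathbb E_\pi\|\nabla f\|^2+\epsilon_0(\operatorname{osc}f)^2.\tag{4}$$

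**Theorem 4.3.** *Suppose Assumption 4.1 holds and the coordinates are scaled so that $D(\theta,\theta')\le\|\theta-\theta'\|$. Let $\lambda(y)$ be the probability that $a_y(\theta,\theta')<1/2$ when $\theta\sim\pi$ and $\theta'\sim Q(\theta,\cdot)$. Put $\kappa_h=1+\kappa/h^2$. For every dataset satisfying (4) and every $M$-warm start $\omega$,*
$$\chi^2(\omega P^k\,\|\,\bar\pi)\le M e^{-\rho k/(320\kappa_h)}+M^2\{2\epsilon_0+6\kappa_h\lambda(y)\}.$$
*If $y$ is drawn from the prior predictive law, then $\mathbb E\lambda(y)\le(2C_ph\sqrt{pd})^p$ for every $p\ge2$.*

The proof is in Appendix B.4.

**Remark.** For binomial responses, optimizing over $p$ gives $\mathbb E\lambda\le C\exp\{-c(h\sqrt d)^{-2/5}\}$. Take $h$ equal to $d^{-1/2}$ up to logarithms. Then $(1+d\kappa)/\rho$ sweeps, again up to logarithms, reduce the bound to $2M^2\epsilon_0$ plus any prescribed tolerance, with high probability. The latent dimension enters only through $\rho$.

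### 4.3 Uniform Mixing over the Closed Cone

The next result makes no assumption on the shape of the posterior and holds at every true parameter.

**Assumption 4.4 (Bounded Spectrum).** Every binomial response has at least two trials. For all $\theta,\theta'\in\Theta$ and $r\ge1$:

1. $\|K_\theta\|\le B$ and $\max_j|\mu_{\theta,j}|\le B$;
2. $B^{-1}\|\theta-\theta'\|\le\|\mu-\mu'\|+\|K-K'\|_{HS}\le B\|\theta-\theta'\|$ and $D(\theta,\theta')\le B\|\theta-\theta'\|$;
3. $0<\pi_0(\mathbb B(\theta,r))\le Br^B\pi_0(\mathbb B(\theta,1))$.

For example, take a nested or crossed design with bounded covariates. Suppose each observation involves boundedly many random effects and each random effect involves boundedly many observations. Let $\theta=\sqrt N(\beta,\Sigma_1,\dots,\Sigma_m)$, where $\beta$ and the positive semidefinite $\Sigma_i$ range over a fixed convex body.

Condition 1 and the upper bounds in condition 2 then hold for both moves. The lower bound says that the linear mixed model with this design has information of order $N$. Condition 3 holds for any prior density bounded above and below. Singular covariances are allowed throughout.

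**Theorem 4.5.** *Suppose Assumptions 4.1 and 4.4 hold. For all $h>0$, $M\ge1$ and $\epsilon,\alpha\in(0,1)$ there is $k_0=k_0(h,M,\epsilon,\alpha,d,B)$ with the following property. For every $\theta^*\in\Theta$, with $\mathbb P_{\theta^*}$-probability at least $1-\alpha$,*
$$\|\omega P^k-\bar\pi\|_{TV}\le\epsilon\qquad\text{for all }k\ge k_0/\rho\text{ and all $M$-warm }\omega.$$
*The same holds if $\omega$ draws $\theta$ from the prior restricted to $\mathbb B(\hat\theta,1)$ and the latent variables from their conditional posterior, for any data-dependent $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^*\|\le M$.*

The proof is in Appendix B.6.

**Remark.** For binomial responses, the whitened random effects have a strongly log-concave conditional law with condition number at most $\bar\kappa=1+B^2/4$. In dimension $m$, one random-scan Gibbs update contracts relative entropy by the factor $1-1/(\bar\kappa m)$ (Ascolani, Lavenant and Zanella, 2024). Linearizing shows that $m$ such updates have gap $\rho\ge1-e^{-1/(2\bar\kappa)}$. For the designs above, the plain sampler therefore needs $O(N)$ operations and scalar draws in total, plus $O(1)$ data-free draws from $Q$.

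**Remark.** Two trials are needed only for the lower bound in Lemma B.5. With Bernoulli responses, Theorem 4.5 holds whenever that identifiability bound does.

## 5. Discussion

At a vanishing variance, blind samplers need at least order $\sqrt n/\log n$ sweeps, whereas the heat move needs $O(1)$. The difference comes from the drift in (2), which makes the cost of a step depend on the change in the covariance instead of the change in its square root. Because the analysis never factorizes the marginal likelihood, it also covers crossed designs.

Several limitations remain. The mixing bounds require a warm start or a pilot estimate, and they use well-specified data, although exactness does not. The constant in Theorem 4.5 depends on $d$ in an unspecified way. Theorem 4.3 has explicit dependence on $d$ and allows large groups, but it leaves $\kappa$ to be bounded. The inverse Wishart prior violates condition 3 near the boundary, so only the earlier theorems of Sections 3 and 4 cover it there. We have not run numerical experiments.

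## Appendix A. Algorithm Description

**Algorithm 1: one sweep.** With probability $1/2$ do nothing. With probability $1/4$ apply $R$. Otherwise:

1. Draw $\theta'\sim Q(\theta,\cdot)$.
2. For the conditioned move, draw $w$, make the substitutions of Section 3.3 and set $\gamma=\eta-\tilde\mu_\theta$.
3. Draw $\delta$ and $\delta'$ by (2), and form $\gamma'$ and $\eta'$.
4. Compute $W$ by (3). For the conditioned move, multiply it by $\varphi_{\theta'}(w)/\varphi_\theta(w)$.
5. Accept the new state with probability $\min(1,W)$.

## Appendix B. Proofs

We write $X\preceq a$ if $\|X\|_p\le C_pa$ for every $p\ge2$. By Hölder's inequality, such bounds multiply. By Minkowski's inequality, uniform bounds $X_j\preceq a_j$ give $\sum X_j\preceq\sum a_j$ and $(\sum X_j^2)^{1/2}\preceq(\sum a_j^2)^{1/2}$. We use three standard inequalities, valid for $p\ge2$.

- **(M)** Martingale differences satisfy $\|\sum d_j\|_p^2\le(p-1)\sum\|d_j\|_p^2$ (Rio, 2009).
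- **(H)** A polynomial $X$ of degree $k$ in Gaussian variables satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$ (Janson, 1997).
- **(P)** For $\eta\sim\mathrm{Normal}(\mu,K)$, $\|F(\eta)-\mathbb EF(\eta)\|_p\le C\sqrt{p\|K\|}\,\big\|\,\|\nabla F(\eta)\|\,\big\|_p$ (Pisier, 1986).

In both response families, $|b_j'''|\le b_j''$ and $|b_j''''|\le b_j''$. Hence $b_j''(t+x)\le e^{|x|}b_j''(t)$.

### B.1 Proof of Theorem 3.1

Fix $\theta$ and $\theta'$, and define a law $\Lambda$ on paths $(s,\delta,\delta')$ as follows. Draw $s\sim\mathrm{Normal}(0,T)$. Given $s$, draw $\delta'$ as in (2), and independently draw $\delta$ by the same formula with $\Delta$ in place of $\Delta'$. Put $\gamma=s-\delta$ and $\gamma'=s-\delta'$.

By Gaussian conditioning, $(\gamma,\delta)$ has law $\mathrm{Normal}(0,\Gamma)\otimes\mathrm{Normal}(0,\Delta)$ under $\Lambda$, and likewise for the primed pair. The construction is symmetric in primed and unprimed variables.

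Let $\psi$ and $\psi'$ be the denominator and numerator of (3). The exponential factor in $\psi$ turns $\mathrm{Normal}(0,\Delta)$ into $\mathrm{Normal}(\Delta g,\Delta)$. Thus $\psi\,d\Lambda$ is $L(\theta)$ times the law of the path (2) started from the conditional posterior. The stationary measure of accepted proposals is therefore
$$\bar L^{-1}\,\pi_0(d\theta)\,Q(\theta,d\theta')\min(\psi,\psi')\,d\Lambda,$$
which is symmetric. Moreover, $\mathbb EW=\int\psi'\,d\Lambda/L(\theta)=L(\theta')/L(\theta)$.

For the conditioned move, replace $d\Lambda$ by $dw\,d\Lambda$, and multiply $\psi$ by $\varphi_\theta(w)$ and $\psi'$ by $\varphi_{\theta'}(w)$. Under $\varphi_\theta(w)\,dw\,d\Lambda$, the pair $(\eta,w)$ has its joint prior law, so the same argument applies. ∎

In particular,
$$a_y(\theta,\theta')\le L(\theta')/L(\theta).\tag{5}$$

### B.2 Proof of Theorem 4.2

Assume $D\le r$, and let constants depend on $B$ and $r$. Part (a) is trivial for $D>1$, so there we take $r=1$. For the plain move, set $\varphi_\theta=\varphi_{\theta'}=1$.

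Let $\zeta=\eta+Z\delta$ and $\zeta'=\eta'+Z\delta'$. Define probability measures $\mathbb P_0,\dots,\mathbb P_3$ on the pair ($y$, path) by the densities
$$\psi,\qquad\varphi_\theta(w)\ell(\zeta),\qquad\varphi_{\theta'}(w)\ell(\zeta'),\qquad\psi'$$
with respect to counting measure times the reference measure of B.1. Under $\mathbb P_0$, we have $y\sim\mathbb P_\theta$ and the move starts from the conditional posterior. Also $\log W=U+Y-U'$, where
$$U=\log\frac{d\mathbb P_1}{d\mathbb P_0},\qquad Y=\log\frac{d\mathbb P_2}{d\mathbb P_1},\qquad U'=\log\frac{d\mathbb P_2}{d\mathbb P_3}.$$
Changing measure on the events where the preceding terms are bounded gives
$$\mathbb P_0(\log W<-t_1-t_2-t_3)\le\mathbb P_0(|U|>t_1)+e^{t_1}\mathbb P_1(|Y|>t_2)+e^{t_1+t_2}\mathbb P_2(|U'|>t_3).\tag{6}$$

Lemma B.1 controls the second probability, and Lemma B.2 under $\mathbb P_0$ controls the first. The third is controlled by Lemma B.2 under $\mathbb P_1$ after exchanging $\theta$ and $\theta'$.

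For (a), take $t_i=1/12$ and apply Markov's inequality. If $a_y<1/2$, then $\mathbb P_0(\log W<-1/4\mid y)>1/3$. So $\mathbb P_\theta(a_y<1/2)$ is at most three times (6).

For (b), choose $t_1$, then $t_2$, then $t_3$ large enough that each term in (6) is at most $\alpha/6$. Take $A=2e^{t_1+t_2+t_3}$. If $a_y<1/A$, the event in (6) has conditional probability more than $1/2$, which gives the claim. ∎

### B.3 Supporting Results for Theorem 4.2

**Lemma B.1 (Shift of the mean).** *We have $\|Z\Delta Z^\top\|_{HS}\le CD$, and $Y\preceq D$ under $\mathbb P_1$.*

*Proof.* Put $x=\zeta'-\zeta$. For the plain move, $x=\mu'-\mu$. The first claim holds because $Z\Delta Z^\top$ lies between $0$ and $Z|\Gamma'-\Gamma|Z^\top$ in the semidefinite order.

For the conditioned move, let $\tau_k$ be the eigenvalues of $G^{-1/2}G'G^{-1/2}$. Then
$$D^2=\sum_k(\tau_k-1)^2/\tau_k+(\mu'-\mu)^\top(G+G')(\mu'-\mu).$$
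Hence $\tau_k\le r^2+2$ and $\sum(\tau_k-1)^2\le CD^2$. Since $\|G\|\le1$,
$$\|\Delta\|_{HS}\le\|G-G'\|_{HS}\le\|(G-G')G^{-1/2}\|_{HS}\le CD.$$
Under $\mathbb P_1$ we have $w\sim\varphi_\theta$. The vector $x=(G-G')(w-\mu)+G'(\mu'-\mu)$ is therefore Gaussian, with $\sum_j\mathbb Ex_j^2\le CD^2$. The variable $\log(\varphi_{\theta'}/\varphi_\theta)(w)$ is a quadratic polynomial with mean in $[-D^2/2,0]$ and variance
$$\tfrac12\sum_k(\tau_k-1)^2+\|G^{-1/2}G'(\mu'-\mu)\|^2\le CD^2.$$
By (H), it is $\preceq D$.

For either move, put $e=y-b'(\zeta)$. Given the path, the $e_j$ are independent and centered, and $e_j\preceq1$. Taylor's theorem gives
$$\big|\log\ell(\zeta')-\log\ell(\zeta)-e^\top x\big|\le\sum_jx_j^2\sup_{|t|\le|x_j|}b_j''(\zeta_j+t)\preceq D^2.$$
Finally, $e^\top x\preceq D$ by (M). ∎

**Lemma B.2 (One heat step).** *Under each of $\mathbb P_0$ and $\mathbb P_1$, $|U|\le Xe^X$ for some $0\le X\preceq D$. For binomial responses, the constants here and in Lemma B.1 are $O(p^2)$.*

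*Proof.* In this proof, write $\Delta$ for $Z\Delta Z^\top$, so that $\|\Delta\|\le\|\Delta\|_{HS}\le CD$. Let $d_j$ be the norm of its $j$th row. Define
$$\mathcal B(t)=\sum_j\{b_j(\eta_j+t_j)-b_j(\eta_j)-b_j'(\eta_j)t_j\}.$$
The drift cancels the linear term in $\log\ell(\zeta)-\log\ell(\eta)$, leaving
$$U=\tfrac12\{y-b'(\eta)\}^\top\Delta\{y-b'(\eta)\}-\mathcal B(\zeta-\eta).$$

Let $z\sim\mathrm{Normal}(0,\Delta)$ be independent of $\eta\sim\mathrm{Normal}(\mu,K)$. Under $\mathbb P_0$, $y$ is drawn at $\eta$ and $\zeta=\eta+z+\Delta\{y-b'(\eta)\}$. Under $\mathbb P_1$, $y$ is drawn at $\zeta=\eta+z$. In both cases, put $e=y-\mathbb E[y\mid\eta,z]$ and $v=b'(\eta+z)-b'(\eta)$. Then
$$U=\tfrac12e^\top\Delta e-\mathcal B(z)+\begin{cases}-v^\top\Delta e-\varrho&\text{under }\mathbb P_0,\\ +v^\top\Delta e+\frac12v^\top\Delta v&\text{under }\mathbb P_1,\end{cases}$$
where $\varrho=\mathcal B(z+\Delta e)-\mathcal B(z)-v^\top\Delta e$.

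Let $V=\operatorname{diag}(V_j)$ with $V_j=b_j''(\eta_j)$, and let $\bar V_j=\sup_{|t|\le|z_j|}b_j''(\eta_j+t)$. Assumption 4.1 gives $e_j\preceq1$ and $\bar V_j\preceq1$. Consequently,
$$\Xi^2:=\sum_{j,k}V_jV_k\Delta_{jk}^2\preceq D^2.$$
We apply (M) with the filtration $\sigma(\eta,z,y_1,\dots,y_j)$, and (H) conditionally on $\eta$.

*(i) $e^\top\Delta e-\operatorname{Tr}(V\Delta)\preceq D$.* With $\tilde V_j=\mathbb E[e_j^2\mid\eta,z]$, this difference equals
$$2\sum_je_j\sum_{k<j}\Delta_{jk}e_k+\sum_j\Delta_{jj}(e_j^2-\tilde V_j)+\sum_j\Delta_{jj}(\tilde V_j-V_j).$$
The first sum is $\preceq D$ by two applications of (M), and the second by one. The third vanishes under $\mathbb P_0$. Under $\mathbb P_1$, it differs from $\sum_j\Delta_{jj}b_j'''(\eta_j)z_j$ by at most $\sum_j\Delta_{jj}\bar V_jz_j^2\preceq D^2$. That linear form has conditional variance at most $\|\Delta\|\Xi^2$.

*(ii) $\mathcal B(z)-\frac12\operatorname{Tr}(V\Delta)\preceq D$.* Up to an error of at most $\sum_j\bar V_jz_j^4\preceq D^2$, this difference equals
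$$\tfrac12\sum_jV_j(z_j^2-\Delta_{jj})+\tfrac16\sum_jb_j'''(\eta_j)z_j^3.$$
We have $\operatorname{Cov}(z_j^2,z_k^2)=2\Delta_{jk}^2$ and $\mathbb Ez_j^3z_k^3=6\Delta_{jk}^3+9\Delta_{jj}\Delta_{jk}\Delta_{kk}$. Since $\|\Delta\|\le C$, both sums have conditional second moment at most $C\Xi^2$.

*(iii) $v^\top\Delta v\preceq D^2$.* Write $v=Vz+u$ with $|u_j|\le\bar V_jz_j^2$, so that $\|u\|\preceq D$. Then $v^\top\Delta v\le2z^\top V\Delta Vz+C\|u\|^2$. The nonnegative Gaussian quadratic form $z^\top V\Delta Vz$ has conditional mean $\Xi^2$, and hence conditional second moment at most $3\Xi^4$.

*(iv) $v^\top\Delta e\preceq D$.* The variable $(\Delta Vz)_j$ has conditional variance at most $\|\Delta\|\sum_k\Delta_{jk}^2V_k^2$, and $|(\Delta u)_j|\le d_j\|u\|$. Thus $(\Delta v)_j\preceq d_j$, and (M) applies.

*(v) The remainder.* By (M), $(\Delta e)_j\preceq d_j$, so $\|\Delta e\|\preceq D$. Taylor's theorem gives $0\le\varrho\le e^{\|\Delta e\|}\sum_j\bar V_j(\Delta e)_j^2$, and the last sum is $\preceq D^2$.

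The traces in (i) and (ii), which may be large, cancel in $U$. This proves the first claim. For binomial responses, $e_j$ and $b_j''$ are bounded. Each term above and in Lemma B.1 then collects at most four factors $\sqrt p$, one per Gaussian degree or application of (M). ∎

### B.4 Proof of Theorem 4.3

We compare $H$ with the proximal Gibbs sampler for $\pi$, analyzed by Chen et al. (2022). Let $\nu$ be the law of $(\vartheta,\theta,\theta')$ with $\theta\sim\pi$ and $(\vartheta,\theta')$ drawn as in $Q$. Let $\tilde\nu$ be the law in which $\theta'$ is instead an independent copy of $\theta$ given $\vartheta$. Then $d\tilde\nu/d\nu=u(\vartheta,\theta')$, where
$$u(\vartheta,\theta)=L(\theta)\Big/\int L\,d\pi_0(\cdot\mid\vartheta).$$
For bounded $f$, put $\tilde{\mathcal E}=\frac12\int\{f(\theta)-f(\theta')\}^2d\tilde\nu$.

Suppose $u(\vartheta,\theta)>4$. By Markov's inequality, $L(\theta')<L(\theta)/2$ with $\pi_0(\cdot\mid\vartheta)$-probability at least $1/2$, and then $a_y<1/2$ by (5). Therefore
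$$\tilde\nu\{u(\vartheta,\theta')>4\}=\nu\{u(\vartheta,\theta)>4\}\le2\lambda.$$
The set where $u(\vartheta,\theta')\le4$ and $a_y<1/2$ has $\tilde\nu$-mass at most $4\lambda$. Outside these two sets, $d\tilde\nu\le8a_y\,d\nu$. Hence
$$\tilde{\mathcal E}\le8\mathcal E_H(f)+3\lambda(\operatorname{osc}f)^2.$$

Let $f_1(\vartheta)=\mathbb E_\nu[f(\theta)\mid\vartheta]$ and $f_2(\theta)=\mathbb Ef_1(\theta+h\xi)$, with $\xi$ standard normal. Then $\tilde{\mathcal E}=\mathbb E_\nu\{f(\theta)-f_1(\vartheta)\}^2$, so Jensen's inequality gives $\mathbb E_\pi(f-f_2)^2\le\tilde{\mathcal E}$. Also
$$\nabla f_2(\theta)=h^{-1}\mathbb E[\{f_1(\theta+h\xi)-f(\theta)\}\xi],$$
so Cauchy–Schwarz gives $\mathbb E_\pi\|\nabla f_2\|^2\le\tilde{\mathcal E}/h^2$. Applying (4) to $f_2$ yields
$$\operatorname{Var}_\pi f\le2\kappa_h\tilde{\mathcal E}+2\epsilon_0(\operatorname{osc}f)^2\le16\kappa_h\mathcal E_H(f)+(2\epsilon_0+6\kappa_h\lambda)(\operatorname{osc}f)^2.$$
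Lemma B.3 now gives the first claim.

Under the prior predictive law, $\theta\sim\pi_0$ and $y\mid\theta\sim\mathbb P_\theta$. Both $\theta-\vartheta$ and $\theta'-\vartheta$ are then $\mathrm{Normal}(0,h^2I)$. So $\|\theta-\theta'\|$ has $L^p$ norm at most $2h\sqrt{pd}$, and Theorem 4.2(a) gives the second claim. ∎

### B.5 Supporting Results for Theorem 4.3

The following is a weak Poincaré comparison of the kind developed by Andrieu et al. (2022).

**Lemma B.3 (From the marginal to the joint chain).** *Suppose $\operatorname{Var}_\pi f\le C_0\mathcal E_H(f)+\epsilon_1(\operatorname{osc}f)^2$ for all bounded functions $f$ of $\theta$, where $C_0\ge1$. Then every $M$-warm $\omega$ satisfies*
$$\chi^2(\omega P^k\,\|\,\bar\pi)\le Me^{-\rho k/(20C_0)}+\epsilon_1M^2.$$

*Proof.* For bounded $F$, let $f=\mathbb E_{\bar\pi}[F\mid\theta]$ and $E=\mathbb E_{\bar\pi}(F-f)^2$. Then
$$\operatorname{Var}F=\operatorname{Var}f+E,\qquad E\le\mathcal E_R(F)/\rho,\qquad\mathcal E_H(f)\le2\mathcal E_H(F)+4E.$$
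Since $\mathcal E_P=(\mathcal E_H+\mathcal E_R)/4$, it follows that
$$\operatorname{Var}F\le(20C_0/\rho)\mathcal E_P(F)+\epsilon_1(\operatorname{osc}F)^2.$$
The operator $P$ is positive semidefinite, so $\operatorname{Var}(PF)\le\operatorname{Var}F-\mathcal E_P(F)$. Iterate this from $F=d\omega/d\bar\pi$. All iterates lie in $[0,M]$, and the initial variance is at most $M$. ∎

### B.6 Proof of Theorem 4.5

Write $L_*=L(\theta^*)$ and $p_*=\pi_0(\mathbb B(\theta^*,1))$. Fix a small $\epsilon_1>0$. Lemma B.4 supplies a constant $A$, an event $\mathcal G$ and a set $\mathcal S\subset\mathcal U:=\mathbb B(\theta^*,A)$.

Let $\phi_h$ be the $\mathrm{Normal}(0,h^2I)$ density. We have
$$Q(\theta,d\theta')=\pi_0(d\theta')\int\frac{\phi_h(\vartheta-\theta)\phi_h(\vartheta-\theta')}{(\phi_h*\pi_0)(\vartheta)}\,d\vartheta.$$
For $\vartheta\in\mathbb B(\theta^*,1)$, condition 3 bounds the denominator by $Cp_*$. Hence $Q(\theta,d\theta')\ge c\,\pi_0(d\theta')/p_*$ for $\theta,\theta'\in\mathcal U$. On $\mathcal G$ this gives $Q(\theta,d\theta')\ge(c/A)\pi(d\theta')$ for $\theta,\theta'\in\mathcal S$.

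Let $\mathcal F\subset\mathcal S^2$ be the set of pairs with $a_y(\theta,\theta')<1/A'$. On $\mathcal G$ we have $\pi(d\theta)\le(A/p_*)\{L(\theta)/L_*\}\pi_0(d\theta)$, and $\pi(d\theta')\le(A/p_*)\pi_0(d\theta')$ on $\mathcal S$. Therefore
$$\mathbb E_{\theta^*}[\pi^{\otimes2}(\mathcal F);\mathcal G]\le\frac{A^2}{p_*^2}\iint_{\mathcal U^2}\mathbb P_\theta\{a_y(\theta,\theta')<1/A'\}\,\pi_0(d\theta)\pi_0(d\theta').$$
By Theorem 4.2(b) and condition 3, the right side tends to zero uniformly as $A'\to\infty$. Choose $A'$ so that it is at most $\epsilon_1^2$.

With probability at least $1-2\epsilon_1$, the event $\mathcal G$ holds and $\pi^{\otimes2}(\mathcal S^2\setminus\mathcal F)\ge1-3\epsilon_1$. Then
$$\operatorname{Var}_\pi f=\tfrac12\iint\{f(\theta)-f(\theta')\}^2d\pi^{\otimes2}\le(AA'/c)\,\mathcal E_H(f)+2\epsilon_1(\operatorname{osc}f)^2.$$
Take $\epsilon_1\le\min(\alpha/2,\epsilon^2/M^2)$. Lemma B.3 and the inequality $4\|\cdot\|_{TV}^2\le\chi^2$ prove the warm-start claim.

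For the second start, condition 3 at $\hat\theta$ shows that its $\theta$-marginal is at most $C\pi_0/p_*$. It is supported in $\mathbb B(\theta^*,M+1)$. For a large constant $A''$, the following hold with probability as close to one as desired.

- By (5), Theorem 4.2(b) and Markov's inequality, $L\ge L_*/A''$ on this ball outside a set of prior mass $\epsilon p_*/(2C)$.
- By Lemma B.4 and Markov's inequality, $\bar L\le2\int_{\mathcal U}L\,d\pi_0\le A''p_*L_*$, since $\mathbb E_{\theta^*}[L(\theta)/L_*]=1$.

So $d\omega/d\bar\pi\le CA''^2$ outside a set of $\omega$-probability $\epsilon/2$. Thus $\omega$ is within $\epsilon/2$ of a $2CA''^2$-warm law, and the first claim applies to that law. ∎

### B.7 Supporting Results for Theorem 4.5

Assumptions 4.1 and 4.4 hold throughout. Write $m_\theta$ and $S_\theta$ for the mean and covariance of $y$.

**Lemma B.4 (Location and spread of the posterior).** *For every $\epsilon_1>0$ there is $A=A(\epsilon_1,d,B)$ such that the following hold on an event $\mathcal G$ of $\mathbb P_{\theta^*}$-probability at least $1-\epsilon_1$. First, $\bar L\ge p_*L_*/A$. Second, there is $\mathcal S\subset\mathbb B(\theta^*,A)$ with $\pi(\mathcal S)\ge1-\epsilon_1$ and $\pi\le A\pi_0/p_*$ on $\mathcal S$.*

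*Proof.* We follow the usual testing argument for posterior contraction (Ghosal and van der Vaart, 2007).

By (5), Theorem 4.2(b) and Markov's inequality, with high probability $L/L_*$ exceeds a constant on half the prior mass of $\mathbb B(\theta^*,1)$. So the event $\mathcal G_0=\{\bar L\ge p_*L_*/A_0\}$ has probability at least $1-\epsilon_1/2$ for a large constant $A_0$. For any data-dependent set $F_y\subset\Theta$, a change of measure gives
$$\mathbb E_{\theta^*}[\pi(F_y);\mathcal G_0]\le\frac{A_0}{p_*}\int\mathbb P_\theta(\theta\in F_y)\,\pi_0(d\theta).\tag{7}$$

Let $a\in\Theta$ lie at a large distance $r_a$ from $\theta^*$. We construct an event $E_a$ such that, for every $p$,
$$\mathbb P_{\theta^*}(E_a)+\sup_{\|\theta-a\|\le1}\mathbb P_\theta(E_a^c)\le C_pr_a^{-p}.\tag{8}$$

If $\|m_a-m_{\theta^*}\|\ge r_a^{1/4}$, let $u$ be the unit vector along this difference and take
$$E_a=\{u^\top(y-m_{\theta^*})>r_a^{1/4}/2\}.$$
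By Lemma B.5, the statistic has mean at least $r_a^{1/4}-C$ under $\theta$. Lemma B.6 then gives (8).

Otherwise, Lemma B.5 gives $\|S_a-S_{\theta^*}\|_{HS}\ge cr_a$. Let $\Omega$ be this difference divided by its Hilbert–Schmidt norm, and take
$$E_a=\{(y-m_{\theta^*})^\top\Omega(y-m_{\theta^*})-\operatorname{Tr}(\Omega S_{\theta^*})>cr_a/2\}.$$
Under $\theta^*$ the statistic is $\preceq1$. Under $\theta$ we have $\|m_\theta-m_{\theta^*}\|\le r_a^{1/4}+C$. The statistic then has mean at least $cr_a-Cr_a^{1/2}$ and fluctuation $\preceq r_a^{1/4}$, by Lemmas B.5 and B.6. This gives (8) again.

Take a maximal 1-separated subset of $\Theta$. It has at most $(2r+1)^d$ points within distance $r$ of $\theta^*$. Let $\mathcal T$ be the event that no $E_a$ occurs for its points with $r_a\ge r-1$, and fix $p>\max(d,B)$. For large $r$, $\mathbb P_{\theta^*}(\mathcal T^c)\le Cr^{d-p}$. Also $\mathbb P_\theta(\mathcal T)\le C\|\theta-\theta^*\|^{-p}$ outside $\mathbb B(\theta^*,r)$. Summing over dyadic shells in (7) gives
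$$\mathbb E_{\theta^*}[\pi(\mathbb B(\theta^*,r)^c);\mathcal G_0\cap\mathcal T]\le CA_0r^{B-p}.$$

Fix $r$ large, and apply (7) to $F_y=\{\theta\in\mathbb B(\theta^*,r):L(\theta)>A_1L_*\}$. Use (5) and Theorem 4.2(b) for the move from $\theta$ to $\theta^*$. The bound tends to zero uniformly as $A_1\to\infty$. On $\mathcal S=\mathbb B(\theta^*,r)\setminus F_y$ we have $\pi\le A_0A_1\pi_0/p_*$. Markov's inequality completes the proof. ∎

**Lemma B.5 (Two moments identify the parameter).** *For all $\theta,\theta'\in\Theta$,*
$$c\|\theta-\theta'\|\le\|m_\theta-m_{\theta'}\|+\|S_\theta-S_{\theta'}\|_{HS}\le C\|\theta-\theta'\|.$$

*Proof.* We first show that $(\mu_j,K_{jj})\mapsto(m_j,S_{jj})$ is bi-Lipschitz on $[-B,B]\times[0,B]$. Write $(\mu,v)$ for the argument. By compactness, it suffices to show that this smooth map is injective with invertible Jacobian. For a Poisson response, this is clear from $m=e^{\mu+v/2}$ and $S=m+m^2(e^v-1)$.

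For a binomial response with $t\ge2$ trials, let $\varsigma$ be the logistic function and $u(\mu,v)=\mathbb E\varsigma(\eta)$. Then $m=tu$ and $S=t^2u(1-u)-t(t-1)u_\mu$. By (1), the Jacobian determinant of $(u,u_\mu)$ is $\frac12u_\mu^2(\log u_\mu)_{\mu\mu}$.

At $v=0$, we have $(\log u_\mu)_{\mu\mu}=-2\varsigma'<0$. For $v>0$ it equals $(\operatorname{Var}\xi-v)/v^2$, where $\xi$ has density proportional to $\varsigma'(\xi)e^{-(\xi-\mu)^2/2v}$. The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}\xi\le\mathbb E\{v^{-1}+2\varsigma'(\xi)\}^{-1}<v$. So the determinant is negative. Each level set of $u$ is a graph over $v$, along which $u_\mu$ is therefore strictly decreasing. This proves injectivity.

For $j\ne k$, $S_{jk}=\operatorname{Cov}\{b_j'(\eta_j),b_k'(\eta_k)\}$. Along the segment from $(\mu,K)$ to $(\mu',K')$, identity (1) gives
$$\dot S_{jk}=\mathbb E[b_j''b_k'']\,\dot K_{jk}+\operatorname{Cov}(\dot\mu_jb_j''+\tfrac12\dot K_{jj}b_j''',\,b_k')+\operatorname{Cov}(b_j',\,\dot\mu_kb_k''+\tfrac12\dot K_{kk}b_k''').$$
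The first coefficient lies between two positive constants. Put $\varepsilon_j=|\dot\mu_j|+|\dot K_{jj}|$. The covariances vanish at $K_{jk}=0$, so by (1) their sum is at most $C|K_{jk}|(\varepsilon_j+\varepsilon_k)$ in absolute value. Since $\sum_kK_{jk}^2\le B^2$, these terms have Hilbert–Schmidt norm at most $C\|\varepsilon\|$.

After integrating along the segment, the off-diagonal parts of $S'-S$ and $K'-K$ therefore have comparable norms, up to an additive $C\|\varepsilon\|$. The diagonal bound controls $\|\varepsilon\|$, and condition 2 finishes the proof. ∎

**Lemma B.6 (Fluctuations of two moments).** *Under $\mathbb P_\theta$, for every vector $u$ and symmetric matrix $\Omega$,*
$$u^\top(y-m_\theta)\preceq\|u\|,\qquad(y-m_\theta)^\top\Omega(y-m_\theta)-\operatorname{Tr}(\Omega S_\theta)\preceq\|\Omega\|_{HS}.$$

*Proof.* Write $y-m_\theta=e+x$, with $e=y-b'(\eta)$. Then $u^\top e\preceq\|u\|$ by (M) and $u^\top x\preceq\|u\|$ by (P). In particular $(\Omega x)_j\preceq d_j$, where $d_j$ is the norm of the $j$th row of $\Omega$.

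It follows from (M) that $e^\top\Omega x\preceq\|\Omega\|_{HS}$. The gradient of $x^\top\Omega x$ in $\eta$ has entries $2b_j''(\eta_j)(\Omega x)_j\preceq d_j$, so (P) bounds its fluctuation. As in step (i) of Lemma B.2, $e^\top\Omega e-\sum_j\Omega_{jj}b_j''(\eta_j)\preceq\|\Omega\|_{HS}$. Finally, (P) bounds the fluctuation of $\sum_j\Omega_{jj}b_j''(\eta_j)$. ∎

### B.8 Proof of Theorem 2.1

With $\theta=\sqrt n\,\sigma^2$, Assumptions 4.1 and 4.4 hold and $p_*\ge n^{-1/2}$. Apply Lemma B.4 with $\epsilon_1=\min(1/8,\alpha/2)$, and work on $\mathcal G$. There $L_*\le A\sqrt n\,\bar L$, so every $I(y)\ge0$ satisfies
$$\mathbb E_{\theta^*}[I(y)/\bar L;\mathcal G]\le A\sqrt n\sum_yI(y).\tag{9}$$
The posterior median $t_1$ and upper quartile $t_2$ of $\sigma^2$ satisfy $t_2-t_1\ge c/\sqrt n$ and $t_2\le Cv_n$. Let $f(\sigma^2)$ equal zero below $t_1$, equal one above $t_2$, and be linear in between.

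For a reversible chain, the spectral theorem gives $\mathbb E\{f(X_k)-f(X_0)\}^2\le2k\,\mathcal E(f)$ at stationarity. From the stated start, the probability that $\sigma^2\ge t_2$ after $k$ steps is therefore at most $4k\,\mathcal E(f)$. Its posterior probability is $1/4$. So the distance is at least $1/8$ while $k\le1/\{32\,\mathcal E(f)\}$. The same argument holds in continuous time, and it remains to bound $\mathcal E(f)$.

**Mirror Langevin diffusion.** The logarithmic barrier on the precision gives the Dirichlet form $\int\sigma^4f'(\sigma^2)^2d\pi$. This is at most $Cnv_n^2$, which proves (b).

**Blind chains.** Let $\bar\gamma$ be $\gamma$ with each entry clipped to $[-1,1]$. Since $b''$ is bounded below on this interval,
$$\sum_y\sqrt{\ell(\gamma)\ell(\gamma')}=\exp\sum_i\Big\{b\Big(\frac{\gamma_i+\gamma_i'}2\Big)-\frac{b(\gamma_i)+b(\gamma_i')}2\Big\}\le e^{-c\|\bar\gamma-\bar\gamma'\|^2}.$$

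Let $\mathsf M$ be the law of $(x,x')$ with $x$ drawn from the joint prior and $x'\sim Q_0(x,\cdot)$, and let $\mathsf M^\top$ be its transpose. Neither depends on $y$. Restrict the stationary transition measure of a blind chain to pairs of non-exceptional states with different variances. This restriction is symmetric and at most $J\ell(\gamma)\mathsf M/\bar L$. It is therefore at most
$$J\sqrt{\ell(\gamma)\ell(\gamma')}\,(\mathsf M+\mathsf M^\top)/\bar L.$$
Put $r^2=C_1\log(nJ)$ with $C_1$ large. By (9) and Markov's inequality, this measure gives mass at most $1/n$ to $\{\|\bar\gamma-\bar\gamma'\|>r\}$, except on a set of $y$ of probability $\alpha/4$.

Let $\tau(\sigma)^2=\mathbb E\min(\sigma^2\xi^2,1)$ for standard normal $\xi$. Differentiating and using $\tau(\sigma)\le\sigma$ gives $\tau'\ge\mathbb E[\xi^2;|\xi|<1]>0$ on $(0,1]$. Given $\sigma$, the norm $\|\bar\gamma\|$ is a priori a 1-Lipschitz function of standard normals, with second moment $n\tau(\sigma)^2$. By Gaussian concentration, the event
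$$\big|\,\|\bar\gamma\|-\sqrt n\,\tau(\sigma)\big|>r$$
has prior probability at most $2e^{-(r-1)^2/2}$. By (9), its posterior probability is at most $1/n$, except on another set of $y$ of probability $\alpha/4$.

Combining these facts, a stationary step of any blind chain satisfies $|\sigma-\sigma'|\le Cr/\sqrt n$ with probability at least $1-5/n$. If $f$ changes in such a step, then $\min(\sigma^2,\sigma'^2)\le t_2$. Hence
$$\{f(\sigma^2)-f(\sigma'^2)\}^2\le\min\{1,\,Cr^2(v_n+r^2/n)\}\le Cr^2v_n,$$
where the last step uses $v_n\ge n^{-1/2}$. Thus $\mathcal E(f)\le Cv_n\log(nJ)$, which proves (a). ∎

**The non-centered Gibbs update is blind.** Holding $\xi=\gamma/\sigma$ fixed, this update draws $\sigma'\in[0,1]$ from the density proportional to $\sigma'\ell(\sigma'\xi)$. The function $\log\ell(\sigma'\xi)$ is Lipschitz in $\sigma'$ with constant at most
$$J_0=2+\sum_i|\xi_i|(y_i+B+e^{|\xi_i|}),$$
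so this density is at most $CJ_0$. The prior predictive mean of $J_0$ is $O(n)$. By (9), with high probability over $y$, the event $J_0>Cn^3$ has posterior probability at most $1/n$. The update is therefore $(Q_0,J)$-blind with $J=O(n^3)$, where $Q_0$ draws $\sigma'$ uniformly and sets $\gamma'=\sigma'\xi$.
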